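\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\floatstyle{plaintop}
\restylefloat{table}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}[1]{{}^{\mbox{\tiny(#1)\ }}}

\begin{document}

\title{A Short Proof for Non-adaptive Learning of Juntas\\ from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bshouty and Costa proved that a boolean function of $n$ variables, at most $d$ of them relevant, can be learned deterministically from $O(d2^d\log n)$ non-adaptive membership queries, and that this can be done in time $n^{O(d)}$. We give a short, self-contained proof of both statements.

The queries are the points of $O(d\log n)$ linear subspaces, each spanned by $d+2$ vectors. Two distinct Juntas differ in some Fourier coefficient, and a union bound shows that one of the subspaces reveals this difference.
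\end{abstract}

\begin{keyword}
Juntas \sep Membership queries \sep Non-adaptive learning \sep Fourier coefficients \sep Random subspaces
\end{keyword}

\maketitle

\section{Introduction}

In exact learning from membership queries,~\cite{A87}, a learner must identify an unknown function from its values at points of the learner's choice. The learner is non-adaptive if it chooses all the points before it sees any value. We consider the class $d$-Junta of boolean functions that depend on at most $d$ of their $n$ variables. A deterministic non-adaptive learner for this class needs a single set of points on which no two functions of the class agree.

The obvious attempt is to choose independent random points and take a union bound over the pairs of functions. But the class has at least $2^{2^d}$ members, and two of them may differ on only a $2^{-d}$ fraction of the points, so this bound is of order $4^d$ at best. The main theorem of Bshouty and Costa,~\cite{BC}, says that $O(d2^d\log n)$ points suffice. In this paper we give a simpler proof of their theorem and of its algorithmic version.

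\subsection{Results for Non-adaptive Learning}

Damaschke,~\cite{D00}, observes that the queries must form an $(n,d)$-universal set, that is, they must show all $2^d$ patterns on every $d$ coordinates. Result (1) in Table~\ref{Results} then follows from~\cite{KS,SB}. He also proves that a set of queries learns $d$-Junta exactly when certain bipartite graphs defined by the set are all connected. He calls such a set a $d$-wise bipartite connected family, and uses this characterization to obtain results (2) and (3).

\begin{table}[H]
\centering
\small
\begin{tabular}{l||c|c|c}
\toprule
 & Lower Bound & Upper Bound & Time $n^{O(d)}$\\
\hline\hline
Damaschke & $\N{1}2^d\log n$ & $\N{2}d2^d\log n+d^22^d$ & $\N{3}d^22^d\log n$\\
\hline
Bshouty and Costa & --- & $\N{4}d2^d\log n$ & $\N{5}d2^d\log n$\\
\hline
New proof & --- & Theorem~\ref{Main} & Theorem~\ref{Time}\\
\bottomrule
\end{tabular}
\caption{Query Complexity of Deterministic Non-adaptive Learning}
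\label{Results}
\end{table}

Results (4) and (5) are Theorems 1 and 2 of~\cite{BC}, and the proof given there is the only one we know in the literature. It starts from Damaschke's characterization and defines a potential that counts connected components over all the graphs. To show that a random query lowers the potential fast enough, it solves an extremal problem on the component sizes of a bipartite graph. For (5) it also uses the sample spaces of limited independence from~\cite{ABI}.

We prove (4) and (5), for all $n$ and $d$, with none of these ingredients and with no outside result. We query whole random subspaces instead of independent random points. A subspace with $O(2^d)$ points gives the exact value of a prescribed Fourier coefficient of a difference $f-g$ of two Juntas with probability at least $1/2$. The event that guarantees this depends only on the variables of $f$, the variables of $g$ and the index of the coefficient. It does not depend on the two truth tables. The union bound therefore has only $n^{O(d)}$ terms, and $O(d\log n)$ subspaces are enough.

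Separating Fourier coefficients by a random subspace is a known technique. It goes back to Goldreich and Levin,~\cite{GL}, and the form we use is the Fourier hashing of Feldman et al.,~\cite{FGKP}, and Gopalan et al.,~\cite{GOSSW}. The closest applications are in sparse recovery. Cheraghchi and Indyk,~\cite{CI}, query a fixed union of subspaces to recover every function with $k$ non-zero coefficients, with $k^{1+\alpha}n^{O(1)}$ queries for any fixed $\alpha>0$. See also Morotti,~\cite{Mo}. Amrollahi et al.,~\cite{AZKK}, recover such a function of degree $d$ with $O(kd\log n)$ queries, by a randomized algorithm that succeeds with good probability on each fixed target. Unions of random subspaces have also been used to build universal sets,~\cite{CLS,DM}. Our contribution is the observation that for Juntas a direct union bound makes the hashing work for all targets at once, and that this gives (4) and (5).

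\section{Definitions and Preliminary Results}

This section fixes the notation and recalls two elementary facts.

We assume that $n\ge 2$ and $1\le d\le n$, write $[n]=\{1,\ldots,n\}$, and take $\log$ to base $2$. For $S\subseteq[n]$, a function on $\{0,1\}^n$ {\it depends only on} $S$ if its value at $x$ is determined by the entries $x_i$, $i\in S$. The class $d$-Junta consists of the functions $f:\{0,1\}^n\to\{0,1\}$ that depend only on some set of size $d$.

Following~\cite{BC}, we call $A\subseteq\{0,1\}^n$ an {\it equivalent set} for $d$-Junta if no two distinct functions of the class agree on all of $A$. The answers to the queries in such a set determine the target.

\subsection{Parities and Subspaces}

We identify $\{0,1\}^n$ with the vector space $\F_2^n$ and write $w\cdot x=\sum_i w_ix_i \bmod 2$. For a linear subspace $L$, the notation $w\perp L$ means that $w\cdot x=0$ for all $x\in L$. The {\it parity} with index $v\in\F_2^n$ is the real-valued function $\chi_v(x)=(-1)^{v\cdot x}$. For $S\subseteq[n]$, let $Q_S$ be the set of the $2^{|S|}$ vectors that are zero outside $S$.

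Both parts of the next lemma are standard, see~\cite{OD}.

\begin{lemma}\label{Par}\leavevmode
\begin{enumerate}
\item A function $f:\F_2^n\to\mathbb{R}$ that depends only on $S$ is a real linear combination of the parities $\chi_v$, $v\in Q_S$.
\item If $L$ is a subspace and $u+v\not\perp L$, then $\sum_{x\in L}\chi_u(x)\chi_v(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, expand the products in
$$f(x)=\sum_{a\in Q_S}f(a)\prod_{i\in S}\frac{1+(-1)^{a_i}(-1)^{x_i}}{2}\enspace.$$
For part 2, take $b\in L$ with $(u+v)\cdot b=1$. The map $x\mapsto x+b$ permutes $L$ and changes the sign of every term of the sum.
\end{proof}

\section{Deterministic Non-adaptive Algorithms}

We first show that a small equivalent set exists, and then construct one.

\subsection{Upper Bound}

By a {\it triple} we mean $\tau=(S,T,u)$, where $S,T\subseteq[n]$ have size $d$ and $u\in Q_S\cup Q_T$. Since $|Q_S\cup Q_T|<2^{d+1}$, there are fewer than $n^{2d}2^{d+1}\le(2n)^{2d}$ triples. A subspace $L$ {\it isolates} $\tau$ if $w\not\perp L$ for every $w$ in
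$$W_\tau=\{u+v\ |\ v\in Q_S\cup Q_T,\ v\ne u\}\enspace.$$
Note that $W_\tau$ consists of fewer than $2^{d+1}$ vectors, all of them non-zero. Throughout, let $t=\lceil 2d\log(2n)\rceil$, so that there are fewer than $2^t$ triples.

\begin{theorem}\label{Main}
The class $d$-Junta has an equivalent set of size at most $2^{d+2}t$. Hence it can be learned deterministically from $O(d2^d\log n)$ non-adaptive queries.
\end{theorem}

\begin{proof}
Let $L$ be the span of $d+2$ independent uniform vectors of $\F_2^n$. Every non-zero $w$ has $\Pr[w\perp L]=2^{-(d+2)}$, so $L$ fails to isolate a given triple with probability at most $2^{d+1}\cdot2^{-(d+2)}=1/2$. Therefore $t$ independent copies of $L$ all fail on this triple with probability at most $2^{-t}$. As there are fewer than $2^t$ triples, we can fix subspaces $L_1,\ldots,L_t$, each with at most $2^{d+2}$ points, such that every triple is isolated by one of them.

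We claim that $A=L_1\cup\cdots\cup L_t$ is an equivalent set. Let $f\ne g$ depend only on $S$ and on $T$ respectively, where $|S|=|T|=d$. By part 1 of Lemma~\ref{Par},
$$f-g=\sum_{v\in Q_S\cup Q_T}c_v\chi_v$$
with real coefficients, and some $c_u$ is non-zero. Take an $L_j$ that isolates $(S,T,u)$. Multiply both sides by $\chi_u$ and sum over $L_j$. By part 2 of Lemma~\ref{Par} the terms with $v\ne u$ vanish, and so
$$\sum_{x\in L_j}\bigl(f(x)-g(x)\bigr)\chi_u(x)=c_u|L_j|\ne0\enspace.$$
Thus $f(x)\ne g(x)$ for some $x\in L_j\subseteq A$.
\end{proof}

\subsection{A Polynomial Time Algorithm for Constant $d$}

The proof above uses a random vector only to have inner product $1$ with half of a given collection of non-zero vectors. Such a vector can be found greedily. This is a folklore instance of the method of conditional probabilities,~\cite{MR}.

\begin{lemma}\label{Half}
Given a list of $m$ non-zero vectors of $\F_2^n$, possibly with repetitions, one can find in time $poly(m,n)$ a vector $b$ such that $w\cdot b=1$ for at least half of the entries $w$ of the list.
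\end{lemma}

\begin{proof}
Choose $b_1,\ldots,b_n$ in this order. At step $i$, consider the entries $w$ whose last non-zero coordinate is $i$. They satisfy $w\cdot b=b_i+\sum_{j<i}w_jb_j$, so one of the two values of $b_i$ gives $w\cdot b=1$ for at least half of them, whatever the later choices are. Choose this value. Every entry is considered in exactly one step.
\end{proof}

We now cover the triples greedily, in the manner of~\cite{NSS,BC}, and decode by exhaustive search as in~\cite{BC}.

\begin{theorem}\label{Time}
The class $d$-Junta can be learned deterministically in time $n^{O(d)}$ from at most $2^{d+2}t=O(d2^d\log n)$ non-adaptive queries.
\end{theorem}

\begin{proof}
We construct $L_1,\ldots,L_t$ one at a time. Let $R$ be the set of triples that no earlier subspace isolates. Concatenate the sets $W_\tau$, $\tau\in R$, into a list of length at most $2^{d+1}|R|$. Repeat the following $d+2$ times: apply Lemma~\ref{Half} to the current list to get a vector $b$, and delete the entries $w$ with $w\cdot b=1$. At most $|R|/2$ entries survive. Let the next subspace be the span of the $d+2$ vectors found. It isolates every $\tau\in R$ whose entries were all deleted, so at most $|R|/2$ triples remain.

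We start with fewer than $2^t$ triples, so none remains after $t$ subspaces. By the second paragraph of the proof of Theorem~\ref{Main}, $A=L_1\cup\cdots\cup L_t$ is an equivalent set. The construction applies Lemma~\ref{Half} $(d+2)t$ times to lists of length at most $2^{d+1}(2n)^{2d}$, and so takes time $n^{O(d)}$.

The learner asks the queries in $A$. It then searches for a set $S$ of size $d$ such that any two queries that agree on $S$ received the same answer. Such a set exists because the target is in $d$-Junta. The answers fill in a truth table on $S$, in which any entry left empty is set to $0$. This table defines a function in $d$-Junta that agrees with the target on $A$, and hence equals the target. The search takes time $\binom nd\cdot poly(|A|,n)=n^{O(d)}$.
\end{proof}

\noindent
{\bf Remark.} Theorems 3, 9 and 11 of~\cite{BC} use bipartite connected families only through result (5), which they call as a subroutine. Theorem~\ref{Time} can take its place there with no other change. In particular, this applies to the non-adaptive algorithm of~\cite{BC} that asks $O(d^32^d\log n)$ queries in time $poly(d^d,n)$.

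\section{Conclusions and Future Work}

The bound $O(d2^d\log n)$ follows from the orthogonality of parities on a subspace and a union bound, and greedy halving makes it constructive. The only property of Juntas that the bound uses is that the Fourier support of a difference of two of them lies in one of at most $n^{2d}$ known sets, each of size less than $2^{d+1}$.

We have simplified the proof and have not improved the bound. The constant hidden in the $O$-notation is about three times the one that the calculation in~\cite{BC} gives. Two questions are left untouched. One is the factor $d$ between results (1) and (4) in Table~\ref{Results}. As Bshouty and Costa point out, a better upper bound would also give smaller universal sets. The other is whether $O(d\log n)$ subspaces of dimension $d+O(1)$ that isolate all the triples can be constructed in time $poly(2^d,n)$.

\begin{thebibliography}{99}

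\bibitem{A87} D.~Angluin, Queries and concept learning, Machine Learning 2 (1988) 319--342.

\bibitem{BC} N.~H.~Bshouty, A.~Costa, Exact learning of Juntas from membership queries, in: ALT 2016, pp.~115--129. Theorem numbers refer to the full version, arXiv:1706.06934.

\bibitem{D00} P.~Damaschke, Adaptive versus nonadaptive attribute-efficient learning, Machine Learning 41 (2000) 197--215.

\bibitem{KS} D.~J.~Kleitman, J.~Spencer, Families of $k$-independent sets, Discrete Mathematics 6 (1973) 255--262.

\bibitem{SB} G.~Seroussi, N.~H.~Bshouty, Vector sets for exhaustive testing of logic circuits, IEEE Transactions on Information Theory 34 (1988) 513--522.

\bibitem{ABI} N.~Alon, L.~Babai, A.~Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, Journal of Algorithms 7 (1986) 567--583.

\bibitem{GL} O.~Goldreich, L.~A.~Levin, A hard-core predicate for all one-way functions, in: STOC 1989, pp.~25--32.

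\bibitem{FGKP} V.~Feldman, P.~Gopalan, S.~Khot, A.~K.~Ponnuswami, On agnostic learning of parities, monomials, and halfspaces, SIAM Journal on Computing 39 (2009) 606--645.

\bibitem{GOSSW} P.~Gopalan, R.~O'Donnell, R.~A.~Servedio, A.~Shpilka, K.~Wimmer, Testing Fourier dimensionality and sparsity, SIAM Journal on Computing 40 (2011) 1075--1100.

\bibitem{CI} M.~Cheraghchi, P.~Indyk, Nearly optimal deterministic algorithm for sparse Walsh-Hadamard transform, arXiv:1504.07648.

\bibitem{Mo} L.~Morotti, Explicit universal sampling sets in finite vector spaces, arXiv:1507.06849.

\bibitem{AZKK} A.~Amrollahi, A.~Zandieh, M.~Kapralov, A.~Krause, Efficiently learning Fourier sparse set functions, in: NeurIPS 2019.

\bibitem{CLS} C.~J.~Colbourn, E.~Lanus, K.~Sarkar, Asymptotic and constructive methods for covering perfect hash families and covering arrays, Designs, Codes and Cryptography 86 (2018) 907--937.

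\bibitem{DM} S.~Das, T.~M\'esz\'aros, A semi-random construction of small covering arrays, arXiv:1703.05252.

\bibitem{OD} R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

\bibitem{MR} R.~Motwani, P.~Raghavan, Randomized Algorithms, Cambridge University Press, 1995.

\bibitem{NSS} M.~Naor, L.~J.~Schulman, A.~Srinivasan, Splitters and near-optimal derandomization, in: FOCS 1995, pp.~182--191.

\end{thebibliography}

\end{document}
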